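# Additive conditional independence and the undecidability of information inequalities under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive graphical model for discrete data replaces conditional independence by a relation among covariance operators. We ask what numerical constraints such relations impose on dependence when the number of levels of each variable is finite but unrestricted. We exhibit a model on $4n+1$ variables whose $n\times n$ matrices of pairwise $\chi^2$-dependence are, up to scale, exactly the completely positive semidefinite matrices. This is the cone that describes quantum correlations. The result holds for both additive and ordinary conditional independence. With two more variables, we prove a stable, dimension-free version in two settings. The first is additive (log-determinant) information. The second is Shannon information for distributions within a fixed factor of the product of their marginals. Using the theorem MIP\*=RE, we deduce that in both settings the validity of linear information inequalities is undecidable for a fixed, sufficiently large number of variables. In particular, no algorithm decides multiplicative inequalities among the block principal minors of positive definite matrices with that number of blocks, of arbitrary sizes.

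## 1 Introduction

Graphical models let us deduce new statements of irrelevance from given ones. Let $X=(X^1,\dots,X^p)$ be a random vector with node set $\mathsf V=\{1,\dots,p\}$. The deductions rest on the semi-graphoid axioms, which hold for conditional independence (CI). Li, Chun and Zhao (2014) showed that they also hold for additive conditional independence (ACI). Tao, Li and Xue (2021) used ACI to build a graphical model for discrete data, and studied when it agrees with CI.

In data, neither relation holds exactly, so one needs quantitative versions of the axioms. For CI these are the linear information inequalities, such as
$$I(X^1;X^2)\le I(X^1;X^2\mid X^3)+I(X^1;X^3).\tag{1}$$
For ACI, entropy is replaced by the log-determinant of the discrete additive variance operator (DAVO). The inequalities then become determinant inequalities of Hadamard–Fischer type. A full quantitative theory of ACI would describe all of them.

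Much is known about the corresponding questions for CI. Studený (1992) and Sullivant (2009) ruled out finite axiomatizations for discrete and Gaussian variables, respectively. Li (2023) and Kühne and Yashfe (2022) proved that exact CI implication is undecidable. Two recent preprints, arXiv:2612.24918 and arXiv:2612.33121, prove that unconditional Shannon information inequalities are undecidable over all finite distributions. Related recent work concerns linear images of entropy cones (arXiv:2612.24922) and the uncomputability of Gaussian network capacity (arXiv:2612.51166). Multiplicative inequalities among ordinary principal minors were studied by Hall and Johnson (2008), Chan, Guo and Yeung (2012), and Boege and Bouthat (2026). Those with integer exponents are decidable by Tarski's theorem.

The undecidability theorem for Shannon inequalities does not settle the question under statistical regularity conditions. For instance, the counterexamples in Theorem 1.2 of arXiv:2612.33121 are linear images of uniform bits, whose dependence comes entirely from exact linear constraints. Statistical theory usually assumes the opposite: a positive distribution, or a well-conditioned covariance operator. More inequalities are valid in that regime, and one might hope that they have a simple description. We show that they have no effective description, however weak the dependence is required to be.

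The argument has three parts. First, six ACI statements force two variables to induce the same operator on the functions of a third. This leads to a model whose dependence matrices fill out the completely positive semidefinite cone, up to scale. Second, we show that this description is stable when the statements hold only approximately in information, with constants independent of the number of levels. Third, we compress the nonlocal games of Ji et al. (2020) into a completely positive semidefinite cone of fixed order. The third part does not involve graphical models and may be useful elsewhere.

The results have two restrictions. The number of levels, or the block size, must be unbounded. Also, the number of variables in the undecidability theorem is a large absolute constant, which we do not try to optimize.

Section 2 introduces the measures of dependence. Section 3 relates ACI to completely positive semidefinite matrices. Section 4 turns this relation into information inequalities, and Section 5 establishes undecidability. The proofs follow in the supplementary material.

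## 2 Measures of dependence for discrete data

### 2.1 Additive conditional independence

Each $X^i$ takes finitely many values. Let $\mathscr A_i$ be the space of centered functions of $X^i$, with the $L^2$ inner product. Let $R_{ij}:\mathscr A_j\to\mathscr A_i$ be the cross-covariance operator, so that $R_{ij}\phi=\mathbb E[\phi(X^j)\mid X^i]$. It is a contraction, with $R_{ji}=R_{ij}^*$ and $R_{ii}=\mathrm{Id}$. The DAVO is the block operator $R=\{R_{ij}\}$, which we identify with its matrix in orthonormal bases.

We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm. Then $\|R_{ij}\|^2$ is Pearson's mean square contingency, the $\chi^2$-divergence of $(X^i,X^j)$ from independence.

A *statement* is a symbol $(i,j\mid k)$ or $(i,j\mid\varnothing)$ with distinct nodes. Its *defect* is
$$\Delta(i,j\mid k)=\|R_{ij}-R_{ik}R_{kj}\|,\qquad \Delta(i,j\mid\varnothing)=\|R_{ij}\|.$$
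A statement holds as ACI if the functions of $X^i$ and of $X^j$ are uncorrelated after their projections on $\mathscr A_k$ are removed. This is equivalent to zero defect. Since there is at most one conditioning variable, CI implies ACI by the tower property.

### 2.2 Additive information and Shannon information

**Definition 1.** Let $\mathcal G$ be the class of positive definite $p\times p$ block matrices $R$ with identity diagonal blocks of arbitrary finite sizes. For $S\subseteq\mathsf V$, put $h(S)=\frac12\log\det R_{SS}$.

This class contains every nonsingular DAVO. Defects are defined on $\mathcal G$ by the same formulas.

**Definition 2.** For $\kappa>1$, let $\mathcal P_\kappa$ be the class of finitely valued random vectors such that
$$\kappa^{-1}\prod_iP(X^i=x^i)\le P(X=x)\le\kappa\prod_iP(X^i=x^i)\quad\text{for all }x.$$
For this class put $h(S)=H(X^S)-\sum_{i\in S}H(X^i)$, where $H$ is entropy in nats.

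In both cases $h(\varnothing)=0$, and we define
$$I(i,j\mid K)=h(K\cup i)+h(K\cup j)-h(K\cup\{i,j\})-h(K)\ge0.$$
On $\mathcal P_\kappa$ this is Shannon's conditional mutual information. On $\mathcal G$ we call it the *additive information*. It is the conditional mutual information of a Gaussian vector with covariance $R$, and for a DAVO it vanishes exactly under ACI.

An *information inequality* is an assertion $\sum_Sc_Sh(S)\ge0$ with integer coefficients.

## 3 Relation between ACI and completely positive semidefinite matrices

**Definition 3** (Laurent and Piovesan, 2015). An $n\times n$ matrix $G$ is *completely positive semidefinite* if $G_{ij}=\operatorname{tr}(B_iB_j)$ for some positive semidefinite matrices $B_1,\dots,B_n$ of a common finite size. We denote the cone of such $G$ by $\mathcal{CS}^n$.

Real and complex matrices $B_i$ give the same cone.

Consider a central node $o$ and nodes $\ell_i,r_i,u_i,v_i$ for $i=1,\dots,n$. Let $\mathcal S_n$ consist of the statements
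$$(o,w\mid\ell_i),\quad(o,w\mid r_i),\quad(\ell_i,r_i\mid w)\qquad\text{for all $i$ and }w\in\{u_i,v_i\},\tag{2}$$
$$(u_i,v_j\mid o)\qquad\text{for all }i,j.\tag{3}$$
Let $\Phi$ be the matrix of mean square contingencies, $\Phi_{ij}=\|R_{u_iv_j}\|^2$.

**Theorem 1.** *Let $n\ge1$ and $\kappa>1$. For an $n\times n$ matrix $G$, the following are equivalent.*

1. *$G\in\mathcal{CS}^n$.*
2. *A positive multiple of $G$ is the matrix $\Phi$ of a finitely valued random vector satisfying $\mathcal S_n$ as ACI.*
3. *A positive multiple of $G$ is the matrix $\Phi$ of a member of $\mathcal P_\kappa$ satisfying $\mathcal S_n$ as CI.*

The key observation is that (2) gives
$$R_{ow}R_{wo}=R_{o\ell_i}R_{\ell_ir_i}R_{r_io},$$
and the right side is the same for $w=u_i$ and $w=v_i$. The two variables therefore induce one positive operator $B_i$ on $\mathscr A_o$, although they may be nearly independent of each other. Then (3) gives $\Phi_{ij}=\operatorname{tr}(B_iB_j)$.

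Sikora and Varvitsiotis (2017) showed that finite-dimensional quantum correlations form a projection of an affine section of $\mathcal{CS}^n$. Hence every bound on such correlations is also a bound on contingency tables in this model.

**Example 1.** Take $n=8$, so that there are 33 variables. Label the indices $(x,a)$ and $(y,b)'$ with $x,y,a,b\in\{0,1\}$, and group them in four pairs according to $x$ or $y$. Suppose $\mathcal S_8$ holds and all sixteen $2\times2$ blocks of $\Phi$ have the same sum $c>0$. Then the four pairs of operators $B_i$ have a common sum, and $\Phi_{(x,a),(y,b)'}/c$ is a quantum correlation. The bound of Tsirelson (1980) gives
$$\sum_{a+b\equiv xy\ (\mathrm{mod}\ 2)}\Phi_{(x,a),(y,b)'}\le(2+\sqrt2)\,c.$$
By Theorem 1, equality is attained in every class $\mathcal P_\kappa$. $\square$

## 4 Information inequalities

Information is close to half the mean square contingency only when the dependence is weak. Neither $\mathcal G$ nor a fixed class $\mathcal P_\kappa$ gives this approximation to arbitrary accuracy. We enforce it with two more nodes $s$ and $s'$.

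Let $\mathcal T_n$ consist of $\mathcal S_n$ together with
$$(o,\ell_i\mid t),\quad(t,u_i\mid o),\quad(s,s'\mid u_i),\quad(s,s'\mid\varnothing)\qquad\text{for all $i$ and }t\in\{s,s'\}.\tag{4}$$
There are now $p=4n+3$ nodes. Put
$$\mathrm{Err}=\sum_{\sigma\in\mathcal T_n}I(\sigma),\qquad I_{ij}=I(u_i,v_j\mid\varnothing).$$

**Theorem 2.** *Let $n\ge1$, $\kappa>1$ and $0<\theta\le1$.*

1. *For every member of $\mathcal G$, and every member of $\mathcal P_\kappa$, there is $G\in\mathcal{CS}^n$ with*
$$\max_{i,j}|2I_{ij}-G_{ij}|\le\theta\operatorname{tr}G+10^{13}\kappa^{12}\theta^{-9}\,\mathrm{Err}.$$
2. *For every $G\in\mathcal{CS}^n$ there are random vectors $X_\varepsilon$ on a fixed finite product set, converging to the uniform distribution as $\varepsilon\to0$, such that*
$$2I_{ij}=\varepsilon^{12}G_{ij}+O(\varepsilon^{18}),\qquad\mathrm{Err}=O(\varepsilon^{16}).$$
*This holds both for their Shannon information and for their additive information.*

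For a symmetric integer matrix $F$, write $\langle F,G\rangle=\sum F_{ij}G_{ij}$ and $|F|=\sum|F_{ij}|$. Consider the following inequality, which has the same form as (1):
$$\sum_{i,j}F_{ij}I_{ij}\le C\sum_{\sigma\in\mathcal T_n}I(\sigma).\tag{5}$$

**Corollary 1.** *Let $\kappa>1$.*

1. *If $\langle F,G\rangle\le-\operatorname{tr}G$ for all $G\in\mathcal{CS}^n$, then (5) holds throughout $\mathcal G$ and $\mathcal P_\kappa$ whenever $C\ge10^{13}\kappa^{12}|F|^{10}$.*
2. *If $\langle F,G\rangle>0$ for some $G\in\mathcal{CS}^n$, then (5) fails for every $C$. It fails for both measures of information, on a discrete vector in $\mathcal P_\kappa$ whose DAVO can be taken arbitrarily close to the identity.*

## 5 Undecidability

It remains to show that the two cases of Corollary 1 cannot be distinguished. When $n$ is part of the input, this follows quickly from Ji et al. (2020). For quantum correlations of a fixed size, Fu, Miller and Slofstra (2021) proved that exact membership is undecidable. We need a fixed size together with a gap, and the next theorem provides both.

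**Theorem 3.** *There are an integer $n$ and an algorithm that assigns to each Turing machine $\mathsf M$ a symmetric integer $n\times n$ matrix $F$ with the following properties.*

1. *If $\mathsf M$ halts, then $\langle F,G\rangle>0$ for some $G\in\mathcal{CS}^n$.*
2. *If $\mathsf M$ does not halt, then $\langle F,G\rangle\le-\operatorname{tr}G$ for all $G\in\mathcal{CS}^n$.*

Combining this with Corollary 1 gives the main result.

**Theorem 4.** *There is an absolute constant $p$ such that each of the following problems is undecidable. The input is a list of integers $(c_S)_{S\subseteq\{1,\dots,p\}}$.*

1. *Does $\prod_S(\det A_{SS})^{c_S}\ge1$ hold for every positive definite $p\times p$ block matrix $A$, with blocks of arbitrary sizes?*
2. *Does $\sum_Sc_S\log\det R_{SS}\ge0$ hold for every nonsingular DAVO of $p$ finitely valued variables?*
3. *For any fixed $\kappa>1$, does the Shannon inequality $\sum_Sc_Sh(S)\ge0$ hold throughout $\mathcal P_\kappa$?*

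*In each case the valid inequalities are not recursively enumerable. The first two problems remain undecidable if the condition number is bounded by any fixed constant greater than one.*

Thus no effective system of axioms, finite or infinite, derives all the quantitative laws of ACI. There is also no computable bound on the block size of a smallest counterexample in the first problem. Such a bound would make that problem decidable by Tarski's theorem.

## Supplementary material

### S1 Proof of Theorem 1

We repeatedly use the fact that multiplication by a contraction does not increase $\|\cdot\|$. For a discrete vector, $g_S$ denotes the density of $X^S$ with respect to the product of its marginals. Integrals are taken against this product measure. The operator $R_{ij}$ has kernel $g_{ij}-1$, and $\|R_{ij}\|$ is the $L^2$ norm of this kernel. In $\mathcal P_\kappa$, every $g_S$ lies between $\kappa^{-1}$ and $\kappa$.

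**Lemma 1.** *Let $R$ be a DAVO or a member of $\mathcal G$, and suppose $\Delta(\sigma)\le\eta$ for all $\sigma\in\mathcal S_n$. Put*
$$B_i=R_{ou_i}R_{u_io},\quad B_i'=R_{ov_i}R_{v_io},\quad G_{ij}=\operatorname{tr}(B_iB_j),\quad b=\max_i\|B_i\|.$$
*Then*
$$\|B_i-B_i'\|\le6\eta,\qquad\Phi_{ij}^{1/2}\le b+4\eta,\qquad|\Phi_{ij}-G_{ij}|\le8\eta b+7\eta^2.$$

*Proof.* Let $w\in\{u_i,v_i\}$. Using each statement of (2) once gives
$$\|R_{ow}R_{wo}-R_{o\ell_i}R_{\ell_ir_i}R_{r_io}\|\le3\eta.$$
This proves the first bound.

Let $x=\|R_{u_io}R_{ov_j}\|$. Then $x^2=\operatorname{tr}(B_iB_j')$, so $|x^2-G_{ij}|\le6\eta b$ and $x\le b+3\eta$. By (3), $|\Phi_{ij}^{1/2}-x|\le\eta$. This gives the second bound. It also gives $|\Phi_{ij}-x^2|\le\eta(2x+\eta)\le2\eta b+7\eta^2$, and the third bound follows. $\square$

The next lemma uses an orthogonal expansion of the density, in the manner of Bahadur (1961).

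**Lemma 2.** *Fix $p$, $d$ and $\kappa>1$. Let $\mathcal T$ be a set of statements $(i,j\mid k)$ whose node sets $\{i,j,k\}$ are distinct. Let $M_{ij}=M_{ji}^\top$, $i\ne j$, be sufficiently small real $d\times d$ matrices. Then there is $X\in\mathcal P_\kappa$ on $\{0,\dots,d\}^p$ with $R_{ij}=M_{ij}$, whose Shannon information satisfies $I(\sigma)\le\kappa^2\Delta(\sigma)^2$ for $\sigma\in\mathcal T$. Its law tends to the uniform law as the $M_{ij}$ tend to zero.*

*Proof.* Choose $f:\{0,\dots,d\}\to\mathbb R^d$ with mean zero and identity covariance under the uniform law. Write $f_i=f(x^i)$ and define
$$g(x)=1+\sum_{i<j}f_i^\top M_{ij}f_j+\sum_{(i,j\mid k)\in\mathcal T}f_i^\top M_{ik}(f_kf_k^\top-\mathrm{Id})M_{kj}f_j.$$
For small $M_{ij}$ we have $\kappa^{-1}\le g\le\kappa$. Each nonconstant term integrates to zero in each of its variables. So $g$ is a density with uniform marginals, and $g_{ij}=1+f_i^\top M_{ij}f_j$. Hence $R_{ij}=M_{ij}$.

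For $\sigma=(i,j\mid k)\in\mathcal T$, only one term of the last sum survives in $g_{ijk}$. Therefore
$$g_{ijk}=g_{ik}g_{kj}+f_i^\top(M_{ij}-M_{ik}M_{kj})f_j.$$
Now $I(\sigma)$ is the Kullback–Leibler divergence of $g_{ijk}$ from $g_{ik}g_{kj}$. It is at most their $\chi^2$-divergence, which is at most $\kappa^2\Delta(\sigma)^2$. $\square$

*Proof of Theorem 1.* Condition 3 implies condition 2 because CI implies ACI for these statements. Condition 2 implies condition 1 by Lemma 1 with $\eta=0$.

Now let $G_{ij}=\operatorname{tr}(B_iB_j)$ with real positive semidefinite $d\times d$ matrices $B_i$. For $t\in\{s,s'\}$ and $w\in\{u_i,v_i\}$, set
$$\begin{gathered}
M_{ot}=M_{t\ell_i}=\varepsilon\,\mathrm{Id},\qquad M_{o\ell_i}=M_{or_i}=\varepsilon^2\,\mathrm{Id},\\
M_{\ell_iw}=M_{r_iw}=\varepsilon B_i^{1/2},\qquad M_{\ell_ir_i}=\varepsilon^2B_i,\\
M_{ow}=\varepsilon^3B_i^{1/2},\qquad M_{tu_i}=\varepsilon^4B_i^{1/2},\qquad M_{u_iv_j}=\varepsilon^6B_i^{1/2}B_j^{1/2}.
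\end{gathered}\tag{6}$$
The blocks of all other pairs are zero. Every statement in (2)–(4) then has defect zero, except that
$$\Delta(s,s'\mid u_i)=\varepsilon^8\|B_i\|.$$
Also, $\|M_{u_iv_j}\|^2=\varepsilon^{12}G_{ij}$.

The three-node statements in $\mathcal T_n$ have distinct node sets. For small $\varepsilon$, Lemma 2 therefore gives a vector $X_\varepsilon\in\mathcal P_\kappa$ that satisfies $\mathcal S_n$ as CI and has $\Phi=\varepsilon^{12}G$. Discarding $s$ and $s'$ proves condition 3. $\square$

### S2 Proofs of Theorem 2 and Corollary 1

Gaussian information is unbounded when a canonical correlation approaches one. We control this with the following form of Ingleton's inequality. Its proof is the copy argument of Zhang and Yeung (1998).

**Lemma 3.** *For jointly Gaussian vectors $A,O,Y,Y'$ with nonsingular joint covariance,*
$$I(A;O)\le I(A;O\mid Y)+I(A;O\mid Y')+I(Y;Y')+\dim O.$$

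*Proof.* Let $W$ be conditionally independent of $(O,Y,Y')$ given $A$, with $(A,W)$ distributed as $(A,O)$. Put $J=I(A;O)=I(W;A)$. If $\rho_m$ are the canonical correlations of $(A,O)$, then those of $(W,O)$ are $\rho_m^2$. Thus
$$J-I(W;O)=\tfrac12\sum_m\log(1+\rho_m^2)\le\tfrac12\dim O.$$
By the chain rule,
$$\begin{aligned}
J-I(W;Y)=I(W;A\mid Y)&\le I(O;A\mid Y)+I(W;A\mid O,Y)\\
&=I(O;A\mid Y)+J-I(W;O,Y)\\
&\le I(O;A\mid Y)+\tfrac12\dim O.
\end{aligned}$$
The same bound holds for $Y'$. Finally,
$$I(W;Y)+I(W;Y')\le I(W;Y,Y')+I(Y;Y')\le J+I(Y;Y').$$
Adding these three inequalities proves the lemma. $\square$

*Proof of Theorem 2, part 1.* Let $\eta=\max_{\sigma\in\mathcal T_n}\Delta(\sigma)$. Take $B_i$, $B_i'$, $G$ and $b$ from Lemma 1, and put $\delta=\theta/(8\kappa)$.

**Step 1: information controls the defects.** We show that
$$\eta^2\le4\kappa^2\,\mathrm{Err}.\tag{7}$$
In $\mathcal G$, write $R_{ij}-R_{ik}R_{kj}=V_i^{1/2}\Gamma V_j^{1/2}$, where $V_i,V_j\preceq\mathrm{Id}$ are the conditional covariances given node $k$. Then
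$$2I(i,j\mid k)=-\log\det(\mathrm{Id}-\Gamma\Gamma^*)\ge\|\Gamma\|^2\ge\Delta(i,j\mid k)^2.$$
In $\mathcal P_\kappa$, the Hellinger bound for relative entropy gives
$$I(i,j\mid k)\ge\int\big(\sqrt{g_{ijk}}-\sqrt{g_{ik}g_{kj}}\big)^2\ge\frac1{4\kappa^2}\int(g_{ijk}-g_{ik}g_{kj})^2\ge\frac{\Delta(i,j\mid k)^2}{4\kappa^2}.$$
The last step is Jensen's inequality in $x^k$. Both arguments also cover an empty conditioning set, so (7) follows.

**Step 2: a decomposition of $R_{u_iv_j}$.** Fix $i,j$, and write $u=u_i$, $v=v_j$, $\ell=\ell_i$ and $L=R_{o\ell}$. In
$$L^*B_iL=R_{\ell o}R_{ou}R_{uo}R_{o\ell}$$
make the following replacements in turn:
$$\begin{gathered}
R_{\ell o}\to R_{\ell s}R_{so},\qquad R_{o\ell}\to R_{os'}R_{s'\ell},\qquad R_{so}R_{ou}\to R_{su},\\
R_{uo}R_{os'}\to R_{us'},\qquad R_{su}R_{us'}\to R_{ss'},\qquad R_{ss'}\to0.
\end{gathered}$$
By (4), each costs at most $\eta$. Hence $\|L^*B_iL\|\le6\eta$.

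Let $\Pi$ be the spectral projection of $LL^*$ for the eigenvalues greater than $\delta^2$. Then $\Pi=LH$ for some $H$ with $\|H\|_{\rm op}\le\delta^{-1}$, so $\|\Pi B_i\Pi\|\le6\eta\delta^{-2}$. Also, $\|L^*(\mathrm{Id}-\Pi)\|_{\rm op}\le\delta$.

Write $R_{uv}=W+\Omega$, where
$$W=R_{u\ell}L^*(\mathrm{Id}-\Pi)R_{ov},$$
$$\Omega=(R_{uv}-R_{uo}R_{ov})+(R_{uo}-R_{u\ell}L^*)(\mathrm{Id}-\Pi)R_{ov}+R_{uo}\Pi R_{ov}.$$
The first two terms of $\Omega$ have norm at most $\eta$ each. The third has squared norm
$$\operatorname{tr}(\Pi B_i\Pi B_j')\le6\eta\delta^{-2}(b+6\eta).$$
Consequently,
$$\|W\|_{\rm op}\le\delta,\qquad\|\Omega\|^2\le80\,\delta^{-2}\eta(b+\eta).\tag{8}$$
In the next two steps we prove, for both classes, that
$$|2I_{ij}-\Phi_{ij}|\le2\kappa\delta\,\Phi_{ij}+2\kappa\delta^{-2}\|\Omega\|^2+2\,\mathrm{Err}.\tag{9}$$

**Step 3: proof of (9) in $\mathcal P_\kappa$.** The kernel of $W$ is
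$$W(x,y)=\big\langle g_{u\ell}(x,\cdot)-1,\ L^*(\mathrm{Id}-\Pi)\,(g_{ov}(\cdot,y)-1)\big\rangle.$$
Both centered densities have squared norm at most $\kappa$, so $|W(x,y)|\le\kappa\delta$.

Let $z=g_{uv}-1$ and $\psi(z)=(1+z)\log(1+z)-z$. Then $I_{ij}=\int\psi(z)$ and $\Phi_{ij}=\int z^2$. We have $|2\psi(z)-z^2|\le|z|^3$ for all $z\ge-1$. For $z\ge0$ this follows from Taylor's theorem. For $-1\le z\le0$ it follows from the series $2\psi(z)-z^2=\sum_{m\ge3}2|z|^m/\{m(m-1)\}$.

Since $z=W+\Omega$ as kernels and $|z|\le\kappa$,
$$|2I_{ij}-\Phi_{ij}|\le\int z^2(|W|+|\Omega|)\le\kappa\delta\,\Phi_{ij}+\kappa\,\Phi_{ij}^{1/2}\|\Omega\|\le2\kappa\delta\,\Phi_{ij}+\frac{\kappa\|\Omega\|^2}{4\delta}.$$
This implies (9).

**Step 4: proof of (9) in $\mathcal G$.** Let $Z$ be Gaussian with covariance $R$, and let $\rho_m$ be the singular values of $R_{uv}$. Then
$$2I_{ij}-\Phi_{ij}=\sum_m\{-\log(1-\rho_m^2)-\rho_m^2\}\ge0.$$
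The terms with $\rho_m\le2\delta$ contribute at most $4\delta^2\Phi_{ij}$.

Let $N$ be the number of remaining terms. By Mirsky's inequality, the ordered singular values of $R_{uv}$ and $W$ differ by at most $\|\Omega\|$ in Euclidean norm. Hence $N\le\delta^{-2}\|\Omega\|^2$.

Let $U$ be the vector of the corresponding $N$ canonical variates of $Z^u$. The remaining terms contribute at most $2I(U;Z^v)$. Let $O$ be a maximal linearly independent family of coordinates of $\mathbb E[U\mid Z^o]$. Then $\dim O\le N$ and $I(U;Z^o)=I(U;O)$. Applying (1) twice, together with data processing, gives
$$I(U;Z^v)\le I(u,v\mid o)+I(o,u\mid\ell)+I(Z^\ell;O).$$
Lemma 3 with $Y=Z^s$ and $Y'=Z^{s'}$ gives
$$I(Z^\ell;O)\le I(o,\ell\mid s)+I(o,\ell\mid s')+I(s,s'\mid\varnothing)+N.$$
These five statements are distinct members of $\mathcal T_n$. Thus $I(U;Z^v)\le\mathrm{Err}+N$, which proves (9).

**Step 5: conclusion.** Lemma 1 gives $\Phi_{ij}\le2b^2+32\eta^2$. Combining that lemma with (8) and (9),
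$$|2I_{ij}-G_{ij}|\le\tfrac\theta2b^2+C_1\eta(b+\eta)+2\,\mathrm{Err},\qquad C_1=200\kappa\delta^{-4}.$$
Now use $C_1\eta b\le\theta b^2/2+C_1^2\eta^2/(2\theta)$, the bound $b^2\le\operatorname{tr}G$, and (7). The right side is at most
$$\theta\operatorname{tr}G+4\kappa^2C_1^2\theta^{-1}\,\mathrm{Err}.$$
Since $C_1<10^6\kappa^5\theta^{-4}$, part 1 follows. $\square$

*Proof of Theorem 2, part 2.* Use the vector $X_\varepsilon$ constructed from (6). The nodes $s,s'$ are independent, and all defects in $\mathcal T_n$ are $O(\varepsilon^8)$.

For Shannon information, Lemma 2 gives $\mathrm{Err}=O(\varepsilon^{16})$. Since $g_{u_iv_j}-1=O(\varepsilon^6)$ uniformly, the bound on $\psi$ in Step 3 gives $2I_{ij}=\Phi_{ij}+O(\varepsilon^{18})$.

For additive information, $R\to\mathrm{Id}$ in a fixed dimension. The formula in Step 1 gives $I(\sigma)=O(\Delta(\sigma)^2)$, and the formula in Step 4 gives $2I_{ij}=\Phi_{ij}+O(\varepsilon^{24})$. In both cases $\Phi=\varepsilon^{12}G$. $\square$

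*Proof of Corollary 1.* In the first case $F\ne0$. Apply part 1 of Theorem 2 with $\theta=1/|F|$ to obtain
$$2\sum F_{ij}I_{ij}\le\langle F,G\rangle+\operatorname{tr}G+10^{13}\kappa^{12}|F|^{10}\,\mathrm{Err}.$$
The first two terms have a nonpositive sum. In the second case, apply part 2 with $\varepsilon$ sufficiently small. $\square$

### S3 Proof of Theorem 3

Matrices in this section are complex. A *tracial algebra* is a von Neumann algebra with a faithful normal tracial state $\tau$.

Steps 1 and 2 restate MIP\*=RE. Steps 3 and 4 encode its games with a fixed number of unknowns. Steps 5–7 obtain a computable gap.

**Step 1: the input from MIP\*=RE.** Ji et al. (2020) compute from each machine $\mathsf M$ a two-player game with the following properties. If $\mathsf M$ halts, the game has a perfect finite-dimensional synchronous strategy. Otherwise its entangled value is at most $1/2$.

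Let there be $q$ questions and $k\ge2$ answers. Let $\mathcal L$ be the set of losing tuples $(x,a,y,b)$ whose question pair $(x,y)$ has positive probability. We use the theorem in the following form.

- **(H)** If $\mathsf M$ halts, there are projection matrices $N_{xa}$ with $\sum_aN_{xa}=\mathrm{Id}$ for all $x$, and $N_{xa}N_{yb}=0$ on $\mathcal L$.
- **(N)** If $\mathsf M$ does not halt, then all positive semidefinite matrices with $\sum_aN_{xa}=K$ for every $x$ satisfy $\sum_{\mathcal L}\operatorname{tr}(N_{xa}N_{yb})\ge\frac12\|K\|^2$.

Statement (H) is the tracial form of a synchronous strategy (Paulsen et al., 2016). For (N), let the players share the normalized vectorization of $K\ne0$. They use the measurements $K^{-1/2}N_{xa}K^{-1/2}$ on the range of $K$, and their transposes. The answer probabilities are then $\operatorname{tr}(N_{xa}N_{yb})/\|K\|^2$.

Put $\varepsilon_0=\{16(q+1)q^2k^2\}^{-1}$. In case (N), no positive semidefinite matrices $N_{xa},K$ can satisfy
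$$\Big\|\sum_aN_{xa}-K\Big\|^2<\varepsilon_0^2\|K\|^2\ \text{ for all }x,\qquad\sum_{\mathcal L}\operatorname{tr}(N_{xa}N_{yb})<\tfrac14\|K\|^2.\tag{10}$$
Suppose they did. Put $S_x=\sum_aN_{xa}$ and $K'=K+\sum_x(S_x-K)_+$, where the subscript denotes the positive part. Then
$$K'\succeq S_x,\qquad\|K\|\le\|K'\|\le2\|K\|,\qquad\|K'-S_x\|\le(q+1)\varepsilon_0\|K\|.$$
Adding $K'-S_x$ to $N_{x1}$ makes every sum equal to $K'$. It changes each $\operatorname{tr}(N_{xa}N_{yb})$ by at most $4(q+1)\varepsilon_0\|K\|^2$. Since $|\mathcal L|\le q^2k^2$, this contradicts (N).

**Step 2: three outcomes suffice.** Number the pairs $(x,a)$ by $c=0,\dots,\nu-1$, where $\nu=qk$. Consider projections $E$, $P_c^e$ and $Q_c^e$, for $e=1,2,3$, subject to
$$\sum_eP_c^e=\sum_eQ_c^e=E,\qquad P_c^eQ_{c'}^{e'}=0\ \text{ for }(c,e,c',e')\in\mathcal C.\tag{11}$$
The list $\mathcal C$ consists of the following tuples.

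1. All $(c,e,c,e')$ with $e\ne e'$. These force $P_c^e=Q_c^e$.
2. For $c=(x,a)$ and $c'=(x,a+1)$, the tuples with $(e,e')=(3,1)$, and those with $e\le2\le e'$. These force $P_{c'}^1=P_c^1+P_c^2$.
3. The tuples $(c,1,c,1)$ for $c=(x,1)$, and $(c,3,c,3)$ for $c=(x,k)$. These force the corresponding projections to vanish.
4. The tuples $((x,a),2,(y,b),2)$ for $(x,a,y,b)\in\mathcal L$.

In any solution of (11), the projections $N_{xa}=P^2_{(x,a)}$ satisfy
$$\sum_aN_{xa}=E,\qquad N_{xa}N_{yb}=0\ \text{ on }\mathcal L.\tag{12}$$
Conversely, (H) gives a matrix solution of (11) with $E=\mathrm{Id}$. For $c=(x,a)$, take both $P_c$ and $Q_c$ to be the triple
$$\Big(\sum_{a'<a}N_{xa'},\ N_{xa},\ \sum_{a'>a}N_{xa'}\Big).$$

**Step 3: storing the game in eleven rational numbers.** Put $L=2\nu^2$. Define eleven $L$-periodic binary sequences $w_t$, indexed by $t=A$, $t=B$ and the nine pairs $t=(e,e')$. On $\{0,\dots,L-1\}$ their supports are
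$$\begin{aligned}
w_A&:\ \{0,1,\dots,\nu-1\},\\
w_B&:\ \{0,\nu,\dots,(\nu-1)\nu\},\\
w_{(e,e')}&:\ \{c+\nu c':(c,e,c',e')\in\mathcal C\}.
\end{aligned}$$
Both $w_A$ and $w_B$ have least period $L$, because each has a unique longest run of zeros modulo $L$.

Define the rational numbers
$$\xi_t(m)=3\sum_{j\ge0}w_t(m+j)\,4^{-j-1}\in[0,1],$$
and let $f(y)=4y-3\cdot\mathbf 1\{y\ge\frac12\}$. Then
$$w_t(m)=\mathbf 1\{\xi_t(m)\ge\tfrac12\},\qquad\xi_t(m+1)=f(\xi_t(m)).$$

We now write a system with a fixed number of unknowns in a tracial algebra. The unknowns are unitaries $U,V$, projections $E,P^e,Q^e,D_t$, and self-adjoint contractions $Y_t$. Write $\alpha(Z)=U^*ZU$ and $\beta(Z)=V^*ZV$. Require each $Y_t$ to commute with $D_t$ and with all $Y_{t'}$, $P^e$ and $Q^e$. Require also that
$$\begin{gathered}
UV=VU,\qquad\beta(P^e)=P^e,\qquad\alpha(Q^e)=Q^e,\\
\alpha(Y_t)=4Y_t-3D_t\ \ (t\ne B),\qquad\alpha(Y_B)=Y_B,\\
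\beta(Y_t)=4Y_t-3D_t\ \ (t\ne A),\qquad\beta(Y_A)=Y_A,\\
\sum_eP^e=D_A,\qquad\sum_eQ^e=D_B,\qquad P^eQ^{e'}D_{(e,e')}=0,\\
Y_tE=\xi_t(0)E,\qquad\tau(E)\ge L^{-2}.
\end{gathered}\tag{13}$$
We include the commutation requirements when referring to (13). Only the numbers in the last line depend on $\mathsf M$. For integers $i,j$, put $m_A=i$, $m_B=j$ and $m_{(e,e')}=i+j$.

*If $\mathsf M$ halts, then (13) has a matrix solution.* Take the solution of (11) from Step 2. Use block matrices indexed by $(i,j)\in\mathbb Z_L^2$. Choose shifts $U,V$ so that, for block diagonal $Z$,
$$\alpha(Z)(i,j)=Z(i+1,j),\qquad\beta(Z)(i,j)=Z(i,j+1).$$
The other unknowns are block diagonal:

- The $(i,j)$ blocks of $D_t$ and $Y_t$ are the scalars $w_t(m_t)$ and $\xi_t(m_t)$.
- The block of $P^e$ is $P_i^e$ if $w_A(i)=1$, and zero otherwise.
- The block of $Q^e$ is $Q^e_{j/\nu}$ if $w_B(j)=1$, and zero otherwise.
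- $E$ is the projection onto block $(0,0)$.

The relation $P^eQ^{e'}D_{(e,e')}=0$ holds because $c+\nu c'$ determines $(c,c')$. The other relations are immediate.

*Every solution of (13) in a tracial algebra gives a solution of (11).* The operators $Y_t$ and $D_t$ commute, and $4Y_t-3D_t$ is a contraction. Hence $D_t=\mathbf 1\{Y_t\ge\frac12\}$. It follows that
$$\alpha^i\beta^j(Y_t)=f^{\circ m_t}(Y_t)\qquad(i,j\ge0),$$
where $f^{\circ m}$ is the $m$-th iterate of $f$.

For $0\le i,j<L$, let $\Pi_{ij}$ be the joint spectral projection of $(Y_t)_t$ at the point $(\xi_t(m_t))_t$. These $L^2$ points are distinct, since $w_A$ and $w_B$ have least period $L$. The projections $\Pi_{ij}$ are therefore mutually orthogonal. The preceding display and the last line of (13) give
$$E\le\Pi_{00}\le\alpha^i\beta^j(\Pi_{ij}).$$
Thus each $\Pi_{ij}$ has trace at least $\tau(E)\ge L^{-2}$. Their traces sum to at most one, so equality holds throughout. By faithfulness,
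$$E=\alpha^i\beta^j(\Pi_{ij}).$$
Since $P^e$ and $Q^e$ commute with $\Pi_{ij}$, the projections $\alpha^i(P^e)$ and $\beta^j(Q^e)$ commute with $E$. Also, $\alpha^i\beta^j(D_t)E=w_t(m_t)E$. Applying $\alpha^c\beta^{\nu c'}$ to the fourth line of (13) now shows that
$$P_c^e=\alpha^c(P^e)E,\qquad Q_c^e=\beta^{\nu c}(Q^e)E\tag{14}$$
solve (11).

**Step 4: linear relations among projections.** We next simplify the form of (13). The three-block device below is a version of the von Staudt–Dowling construction; compare Kühne and Yashfe (2022).

Write each unknown projection in (13) as $(1+g)/2$, with $g$ unitary and $g=g^*$. Write each $Y_t$ as $(g+g^*)/2$, with $g$ unitary. The equations become rational linear relations among words in unitary letters and their adjoints. The list of words can be chosen independently of $\mathsf M$.

Let $\mathcal W$ contain these words, their subwords, the letters and their adjoints, and the empty word $\iota$. Treat each member of $\mathcal W$ as an unknown unitary. Impose $gg'=g''$ whenever $g''\in\mathcal W$ is the concatenation of $g$ and $g'$. Impose $gg^*=\iota$ for each letter. Together with the linear relations and the trace condition, this is equivalent to (13).

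Now introduce unknown projections $J_1,J_2,J_3$ with sum one. For $g\in\mathcal W$ and $1\le i<j\le3$, let each of $S_g^{ij}$ and $\tilde S_g^{ij}$ be the difference of two new unknown projections whose sum is $J_i+J_j$. Impose
$$5\tilde S_g^{ij}=3(J_i-J_j)+4S_g^{ij}.\tag{15}$$
For each multiplication relation $gg'=g''$, require that
$$\tfrac13\big(1+S_g^{12}+S_{g'}^{23}+S_{g''}^{13}\big)\tag{16}$$
equal a further unknown projection. Impose the linear relations among the words $g$ on the operators $S_g^{12}$. Finally, with $E=(1+g_E)/2$, require
$$\tfrac12+\tfrac34\tau(S^{12}_{g_E}S^{12}_\iota)\ge L^{-2}.\tag{17}$$

A matrix solution of (13) gives a matrix solution of this system. Use $3\times3$ blocks, and let $S_g^{ij}$ have $g$ in position $(i,j)$ and $g^*$ in position $(j,i)$.

Conversely, take a solution in a tracial algebra. Both $S_g^{ij}$ and $\tilde S_g^{ij}$ have square $J_i+J_j$. Squaring (15) shows that $S_g^{ij}$ anticommutes with $J_i-J_j$. Thus
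$$S_g^{ij}=g_{ij}+g_{ij}^*,\qquad g_{ij}=J_iS_g^{ij}J_j,\qquad g_{ij}g_{ij}^*=J_i,\qquad g_{ij}^*g_{ij}=J_j.$$
In particular, $\tau(J_i)=1/3$. Comparing the $(1,3)$ blocks of (16) and its square gives $g_{12}g'_{23}=g''_{13}$.

The relations $\iota g=g$ and $g\iota=g$ therefore give $\iota_{12}g_{23}=g_{13}=g_{12}\iota_{23}$. Hence the elements $\hat g=g_{12}\iota_{12}^*$, which are unitaries in the corner cut out by $J_1$, satisfy all the multiplication relations. They also satisfy the linear relations. The corner has tracial state $3\tau$, for which (17) is the trace condition in (13). So the $\hat g$ solve (13).

We have obtained a fixed number $m$ of unknown projections $Z_1,\dots,Z_m$. With $Z_0=1$, they are subject to finitely many conditions of the form
$$\lambda(Z):=\sum_{i=0}^m\lambda_iZ_i=0,\qquad\text{and one condition}\qquad\sum_{i,j=0}^mT_{ij}\tau(Z_iZ_j)\ge0.\tag{18}$$
All coefficients are rational and computable from $\mathsf M$. If $\mathsf M$ halts, (18) has a matrix solution.

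The operators $\hat g$, and hence $E$ and those in (14), are explicit polynomials in the $Z_i$. Define the polynomials
$$K=E^*E,\qquad N_{xa}=(P^2_{(x,a)})^*P^2_{(x,a)}.$$
They are positive on every self-adjoint tuple $Z$. On a solution of (18), they satisfy (12) with $K=E$ and $\tau(K^2)>0$. They therefore satisfy the strict inequalities (10), with the trace and the norm taken with respect to $\tau$.

**Step 5: a computable tolerance.** Call positive contractions $Z_1,\dots,Z_m$ in a tracial algebra a *$\delta$-solution* if, for all $i$ and $\lambda$,
$$\tau(Z_i-Z_i^2)\le\delta,\qquad\tau(\lambda(Z)^2)\le\delta,\qquad\sum T_{ij}\tau(Z_iZ_j)\ge-\delta.\tag{19}$$
We claim that one can compute $\delta>0$ such that every $\delta$-solution satisfies (10). The proof uses the moment relaxations of Navascués, Pironio and Acín (2008), in tracial form.

Let $r$ be an integer exceeding the degrees of the polynomials in (10) and (19). Ask whether there is a Hermitian tracial linear functional $\tau$, on polynomials of degree at most $2r+1$ in self-adjoint letters $Z_i$, such that:

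- $\tau(1)=1$, and $|\tau(w)|\le1$ for every word $w$;
- $\tau(W^*Z_iW)\ge0$ and $\tau(W^*(1-Z_i)W)\ge0$ whenever $\deg W\le r$;
- (19) holds with $\delta=1/r$, and (10) fails.

This is a first-order question over the real numbers, so it is decidable.

Suppose the answer is yes for every $r$. The failure of (10) is a closed condition. A diagonal subsequence therefore gives a tracial state on all polynomials that satisfies (19) with $\delta=0$ and violates (10). Its Gelfand–Naimark–Segal representation generates a tracial algebra in which $0\le Z_i\le1$. By faithfulness, the $Z_i$ are projections solving (18). This contradicts Step 4.

So we can search for an $r$ with a negative answer, and take $\delta=1/r$. This proves the claim.

If $\mathsf M$ does not halt, there is no $\delta$-solution in a finite-dimensional algebra. Indeed, the trace of such an algebra is a weighted sum of matrix traces. Multiplying the blocks of $N_{xa}$ and $K$ by the square roots of the weights would give matrices satisfying (10), contrary to Step 1.

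**Step 6: from positive matrices to approximate projections.** Put $n=2m+1$. Let $G\in\mathcal{CS}^n$ be the Gram matrix of positive semidefinite matrices $B_0,B_1,\dots,B_m,B_1',\dots,B_m'$. Define two rational linear functions of $G$:
$$\Lambda(G)=\sum_\lambda\Big\|\sum_{i=0}^m\lambda_iB_i\Big\|^2+\sum_{i=1}^m\big\{\|B_i+B_i'-B_0\|^2+\operatorname{tr}(B_iB_i')\big\},$$
$$T(G)=\sum_{i,j=0}^mT_{ij}G_{ij}.$$
Every term of $\Lambda$ is nonnegative. Suppose that $G_{00}=1$ and $\Lambda(G)\le\gamma^2\le1$.

For $i\ge1$, let $H_i=B_i-B_i'$, and let $\Pi_i$ project onto its positive spectral subspace. Put $\Pi_0=\mathrm{Id}$. Since $B_i-(H_i)_+=B_i'-(H_i)_-$,
$$\|B_i-(H_i)_+\|^2=\operatorname{tr}\big[\{B_i-(H_i)_+\}\{B_i'-(H_i)_-\}\big]\le\operatorname{tr}(B_iB_i')\le\gamma^2.$$
It follows that $\big\||H_i|-B_0\big\|\le3\gamma$ and $\|B_i-\Pi_iB_0\|\le4\gamma$. Therefore
$$|G_{ij}-\operatorname{tr}(\Pi_iB_0^2\Pi_j)|\le24\gamma\qquad(0\le i,j\le m).\tag{20}$$

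We now use the spectral slicing argument of Connes (1976), which Vidick (2022) applied to almost synchronous correlations. For $A\succeq0$ and $z>0$, let $\chi_z(A)=\mathbf 1\{A^2>z\}$. If $A$ and $A'$ have orthonormal eigenpairs $(a_i,e_i)$ and $(a_j',e_j')$, the Cauchy–Schwarz inequality gives
$$\int_0^\infty\|\chi_z(A)-\chi_z(A')\|^2dz=\sum_{i,j}|a_i^2-a_j'^2|\,|\langle e_i,e_j'\rangle|^2\le\|A-A'\|\,\|A+A'\|.$$
For $A=B_0$ and $A'=|H_i|$, the right side is at most $15\gamma$. Write $\chi_z=\chi_z(B_0)$. Because $\Pi_i$ commutes with $\chi_z(|H_i|)$,
$$\int_0^\infty\|(1-\chi_z)\Pi_i\chi_z\|^2dz\le\int_0^\infty\|\Pi_i\chi_z-\chi_z\Pi_i\|^2dz\le60\gamma.\tag{21}$$

There are finitely many distinct nonzero projections $\chi_z$. Form the direct sum of the matrix algebras on their ranges, with trace
$$\tau(Z)=\int_0^\infty\operatorname{tr}Z(z)\,dz.$$
Then $\tau(1)=\|B_0\|^2=1$. Define positive contractions by $Z_i(z)=\chi_z\Pi_i\chi_z$. The left side of (21) equals $\tau(Z_i-Z_i^2)$. Moreover,
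$$\operatorname{tr}(\Pi_iB_0^2\Pi_j)-\tau(Z_iZ_j)=\int_0^\infty\operatorname{tr}\{(1-\chi_z)\Pi_i\chi_z\Pi_j(1-\chi_z)\}\,dz.$$
By (20), (21) and the Cauchy–Schwarz inequality,
$$|\tau(Z_iZ_j)-G_{ij}|\le84\gamma.$$
Consequently,
$$\tau(\lambda(Z)^2)\le\gamma^2+84\gamma\Big(\sum_i|\lambda_i|\Big)^2,\qquad\sum T_{ij}\tau(Z_iZ_j)\ge T(G)-84\gamma|T|,$$
where $|T|=\sum|T_{ij}|$.

We can thus compute a rational $\gamma\in(0,1]$ such that the $Z_i$ form a $\delta$-solution whenever $T(G)\ge-2\gamma$. By Step 5 and homogeneity, if $\mathsf M$ does not halt then
$$G\in\mathcal{CS}^n,\quad\Lambda(G)\le\gamma^2G_{00}\quad\Longrightarrow\quad T(G)\le-2\gamma G_{00}.\tag{22}$$
This includes the case $G_{00}=0$, in which the hypothesis forces $G=0$.

**Step 7: the matrix $F$.** Let $F_0$ be the symmetric rational matrix defined by
$$\langle F_0,G\rangle=T(G)+\gamma G_{00}-(n+2)\gamma^{-2}(|T|+2)\,\Lambda(G).$$

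If $\mathsf M$ halts, take a matrix solution of (18), and put $B_i=Z_i$ and $B_i'=1-Z_i$. Then $\Lambda(G)=0$ and $T(G)\ge0$, so $\langle F_0,G\rangle>0$.

Suppose that $\mathsf M$ does not halt, and let $G\in\mathcal{CS}^n$. Since $\|B_i\|^2+\|B_i'\|^2\le\|B_i+B_i'\|^2$, we have
$$\operatorname{tr}G\le nG_{00}+2\Lambda(G).$$
If $\Lambda(G)\le\gamma^2G_{00}$, then (22) gives
$$\langle F_0,G\rangle\le-\gamma G_{00}\le-\frac{\gamma}{n+2}\operatorname{tr}G.$$
Otherwise $\operatorname{tr}G\le(n+2)\gamma^{-2}\Lambda(G)$. As $T(G)+\gamma G_{00}\le(|T|+1)\operatorname{tr}G$, we then have $\langle F_0,G\rangle\le-\operatorname{tr}G$.

Multiply $F_0$ by an integer that clears its denominators and is at least $(n+2)/\gamma$. The resulting matrix $F$ has both required properties. $\square$

### S4 Proof of Theorem 4

Take $n$ from Theorem 3 and put $p=4n+3$. For the first two problems set $\kappa=2$. Given $\mathsf M$, compute $F$ and form inequality (5) with
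$$C=10^{13}\lceil\kappa\rceil^{12}|F|^{10}.$$
Expanding the informations gives integer coefficients $c_S$. Each information is unchanged by an invertible linear transformation within a block. Hence the determinant inequality holds on $\mathcal G$ exactly when it holds for all positive definite block matrices.

If $\mathsf M$ does not halt, Corollary 1 shows that the inequality is valid in all three problems. If $\mathsf M$ halts, the same corollary gives a counterexample to all three, lying in $\mathcal P_\kappa$ and having a DAVO arbitrarily close to the identity.

Thus the set of nonhalting machines reduces to each set of valid inequalities, with or without the bound on the condition number. That set of machines is not recursively enumerable, which proves the theorem. $\square$

## References

Bahadur, R. R. (1961). A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction*. Stanford University Press.

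Boege, T. and Bouthat, L. (2026). Sharp inequalities for products of principal minors of positive definite matrices. arXiv:2606.23632.

Chan, T., Guo, D. and Yeung, R. W. (2012). Entropy functions and determinant inequalities. *IEEE International Symposium on Information Theory*.

Connes, A. (1976). Classification of injective factors. *Annals of Mathematics* 104, 73–115.

Fu, H., Miller, C. A. and Slofstra, W. (2021). The membership problem for constant-sized quantum correlations is undecidable. arXiv preprint.

Hall, H. T. and Johnson, C. R. (2008). Bounded ratios of products of principal minors of positive definite matrices. arXiv preprint.

Ji, Z., Natarajan, A., Vidick, T., Wright, J. and Yuen, H. (2020). MIP\*=RE. arXiv:2001.04383.

Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Laurent, M. and Piovesan, T. (2015). Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM Journal on Optimization* 25, 2461–2493.

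Li, B., Chun, H. and Zhao, H. (2014). On an additive semigraphoid model for statistical networks with application to pathway analysis. *Journal of the American Statistical Association* 109, 1188–1204.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69. arXiv:2205.11461.

Navascués, M., Pironio, S. and Acín, A. (2008). A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations. *New Journal of Physics* 10, 073013.

Paulsen, V. I., Severini, S., Stahlke, D., Todorov, I. G. and Winter, A. (2016). Estimating quantum chromatic numbers. *Journal of Functional Analysis* 270, 2188–2222.

Sikora, J. and Varvitsiotis, A. (2017). Linear conic formulations for two-party correlations and values of nonlocal games. *Mathematical Programming* 162, 431–463.

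Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*, vol. B, 377–396.

Sullivant, S. (2009). Gaussian conditional independence relations have no finite complete characterization. *Journal of Pure and Applied Algebra* 213. arXiv:0704.2847.

Tao, J., Li, B. and Xue, L. (2021). An additive graphical model for discrete data. arXiv:2112.14674.

Tsirelson, B. S. (1980). Quantum generalizations of Bell's inequality. *Letters in Mathematical Physics* 4, 93–100.

Vidick, T. (2022). Almost synchronous quantum correlations. *Journal of Mathematical Physics* 63, 022201.

Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory* 44, 1440–1452.

arXiv:2612.24918. Undecidability of bag query containment and unconditional linear information inequalities.

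arXiv:2612.24922. Universal linear images of entropy and rank cones.

arXiv:2612.33121. Diophantus strikes back: undecidability of bag containment.

arXiv:2612.51166. The uncomputability of Gaussian network capacity.
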